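# The Broadcast Cost of Affinity-Based Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

When density ratios are known, $n$ agents at heterogeneity level $\delta$ can learn personalized solutions with $\max\{n^{-1},\delta\}$ times the mean squared error of independent learning. The method that achieves this sends each agent its own corrected update, whereas federated learning sends one aggregate to everyone. We ask how long a common broadcast must be, and answer the question up to constant factors. After a polynomial burn-in, a $K$-fold speedup in dimension $d$ costs $\Theta(d\log K+\delta nKd)$ bits in the worst case. Environment heterogeneity thus changes the price of speedup from logarithmic to linear, and the full affinity-based rate can require $\Omega(d)$ bits per agent. If all density ratios are at least $\gamma$, the cost stays logarithmic until $K$ reaches order $\gamma/\delta$, where it jumps by order $\gamma nd$. The upper bound uses a hierarchical importance correction. The lower bound holds for every interactive, nonlinear protocol, even when the server sees all the data.

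## 1 Introduction

Federated learning scales well partly because one message from the server serves every agent. Personalization puts this economy in doubt, since different agents need different answers.

Zhang & Azizan (2025) showed that personalization is compatible with collaborative speedup. Their method, AffPCL, has mean squared error (MSE) $\widetilde O(t^{-1}\max\{n^{-1},\delta\})$ with $t$ samples per agent. Its server reweights the aggregate separately for each recipient. They observe that moving this reweighting to the clients can make the variance unbounded. That observation concerns one estimator. It leaves open whether some other short message, decoded by each agent with its own data, could serve everyone.

We study this question in the following setup.

1. **Personalized.** Each agent solves its own linear system from its own samples.
2. **Informed.** The density ratios are public, and the server may read all samples.
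3. **Broadcast.** The server sends at most $B$ bits over the whole run, and every agent hears them.

The obstacle turns out to be *blind spots*: regions that the population visits but a particular agent rarely does. Let $\gamma\ge0$ be a lower bound on the density ratios. We show that the minimax MSE is of order

$$
t^{-1}\max\left\{n^{-1},\ \delta_B,\ 2^{-\Theta(B/d)}\right\},
\qquad
\delta_B:=\frac{\delta}{\min\{1,\ \delta+\gamma+B/(nd)\}}. \tag{1}
$$

A limited broadcast inflates the heterogeneity from $\delta$ to $\delta_B$. In this formula, coverage $\gamma$ and bits per agent per coordinate are interchangeable.

Our contributions are as follows.

1. We give a protocol with speedup $K$ that broadcasts $O(d\log K+\delta nKd)$ bits, independently of $t$. It attains the worst-agent rate of AffPCL with $O(nd)$ bits in total, where AffPCL sends $\Theta(nd)$ real numbers at each step.
2. We prove a matching lower bound for all protocols. It already holds for mean estimation under covariate shift with identical objectives.
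3. We identify a threshold. One aggregate, corrected by the clients, is optimal up to speedup $\Theta(\gamma/\delta)$. Exceeding that speedup by a large enough constant factor requires $\Omega(\gamma nd)$ bits.

### 1.1 Related work

**Personalized speedup leaves the downlink unpriced.** Chayti et al. (2022) and Even et al. (2022) obtain speedup by collaborating with similar agents. Zhang & Azizan (2025) use density ratios to collaborate with all agents, and list lower bounds on information exchange as future work. Labbi et al. (2026) avoid density ratios and broadcast one averaged update per step, obtaining linear speedup under low heterogeneity. We keep the density ratios and determine how many bits the agents must receive.

**Communication bounds count other resources.** Hanzely et al. (2020) and Yu et al. (2024) study communication rounds for regularized personalized objectives. Duchi et al. (2014), Barnes et al. (2020), and Huang et al. (2022) constrain the messages sent by the data holders. Here those messages are free. The difficulty is to serve many recipients with one reply.

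**Source coding supplies tools.** Our problem is a statistical relative of coding with side information at one or several decoders (Wyner & Ziv, 1976; Heegard & Berger, 1985). Unal & Wagner (2016) give general bounds for several decoders and solve a Gaussian odd-cycle instance. Our quantizer is the coloring code of Davies et al. (2021), and our telescoping follows multilevel Monte Carlo (Giles, 2008). The lower bound uses sub-Gaussian scores, as in Barnes et al. (2020), and reverse hypercontractivity, which Liu et al. (2020) applied to coding converses. To our knowledge, the trade-off (1), the blind-spot construction, and the argument from a common reference sample are new.

### 1.2 Problem formulation

We use the system of Zhang & Azizan (2025), normalized to unit scale. Agent $i\in[n]$ holds a dataset $D^i$ of $t$ independent states from $\mu^i$, independently of the other agents. It seeks the solution of

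$$
\bar A^i x^i_*=\bar b^i,\qquad \bar A^i=\mathbb E_{\mu^i}A(s),\quad \bar b^i=\mathbb E_{\mu^i}b^i(s),\quad b^i(s)=\Phi(s)\theta^i_*,
$$

and observes $b^i$ at its own states. Here $A(s),\Phi(s)\in\mathbb R^{d\times d}$. We assume $\|A(s)\|,\|\Phi(s)\|,\|\theta^i_*\|,\|x^i_*\|\le1$. The symmetric parts of $\bar A^i$ and $\bar\Phi^i=\mathbb E_{\mu^i}\Phi(s)$ are at least $\lambda I$.

**Terminology and notation.** Let $\mu^0=\frac1n\sum_i\mu^i$ and $\rho^i=d\mu^i/d\mu^0$. The heterogeneity levels and the stochastic condition number are

$$
\delta_{\rm env}=\max_{i,j}\|\mu^i-\mu^j\|_{\rm TV},\quad
\delta_{\rm obj}=\tfrac12\max_{i,j}\|\theta^i_*-\theta^j_*\|,\quad
\nu=\max_i\|(\mathbb E_{\mu^i}|A|)(\bar A^i)^{-1}\|,
$$

where $|A|=(A^TA)^{1/2}$. Throughout, $\delta>0$ and $\gamma\ge0$ are known numbers with $\delta_{\rm env}\le\delta$ and $\rho^i\ge\gamma$.

We write $\mu f=\int f\,d\mu$. The empirical measure of $D^i$ is $\hat\mu^i$, and $\hat\mu^0=\frac1n\sum_i\hat\mu^i$. The symbols $\lesssim$, $\asymp$, $c$, and $C$ involve only universal constants.

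**Definition 1 (Broadcast protocol).** The state space, $A$, $\Phi$, and the ratios $\rho^i$ are public, while $\mu^0$ and the $\theta^i_*$ are unknown. A $B$-bit protocol computes from all datasets a message $M$ with at most $2^B$ possible values. Agent $i$ computes $\hat x^i$ from $M$ and its own observations. Shared randomness is allowed.

This covers interactive protocols and individually addressed messages: take $M$ to be everything the server sends.

**Definition 2 (Minimax risk).** Over systems with $\lambda=1/4$, $\max\{\delta_{\rm env},\delta_{\rm obj}\}\le\delta$, and $\rho^i\ge\gamma$, let

$$
\mathcal R(B)=\sup_{\text{public part}}\ \inf_{B\text{-bit protocols}}\ \sup_{\text{unknown part}}\ \frac1n\sum_{i=1}^n\mathbb E\|\hat x^i-x^i_*\|^2 .
$$

Our lower bounds concern this average, and our upper bounds hold for every agent.

**Roadmap.** We begin with a single aggregate (Section 2), then add blind spots (Section 3) and personalized systems (Section 4). Section 5 gives the lower bound and the main theorem. All proofs are in the appendix.

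## 2 Warm-up: One aggregate for all agents

Suppose first that agent $i$ wants $\mu^ih$, for a public function $h$ with values in the unit ball of $\mathbb R^d$.

The server computes $u=\hat\mu^0h$. If $\gamma>0$, agent $i$ has its own unbiased estimate $y^i=\hat\mu^i(h/\rho^i)$ of $\mu^0h$. The server therefore only needs to identify $u$ among the points near $y^i$, and one short code does this for all agents at once. Agent $i$ decodes $\hat u$ and outputs

$$
\hat u+\hat\mu^i\big((1-1/\rho^i)h\big). \tag{2}
$$

**Proposition 1.** *Let $1\le K\le n$, $K\delta\le\gamma$, and $t\ge\gamma^{-2}$. With $d\log_2(9K)$ bits, estimator (2) has MSE $O(1/(Kt))$ for every agent.*

When the agents cover each other's environments well, the cost of speedup is logarithmic.

## 3 Introducing blind spots: Hierarchical importance correction

If $\rho^i$ vanishes somewhere, agent $i$ cannot subtract that region's contribution from the aggregate. The server could discard all such regions, but the blind spots of $1/\delta$ agents may cover the whole space. We instead discard them one group at a time.

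Let $q=\lfloor1/(K\delta)\rfloor$. At level $\ell=0,1,\dots$, partition $[n]$ into consecutive groups of $2^\ell q$ agents, the last possibly smaller. Stop at the first level with a single group, the root. For a group $T$ with parent $T^+$, define

$$
w_T=\min\Big\{1,\ \min_{j\in T}\rho^j\Big\},\qquad v_T=w_T-w_{T^+},
$$

with $w_{T^+}=0$ at the root. The measure $w_T\mu^0$ is the part of the population that every member of $T$ covers.

The server encodes $u_T=\hat\mu^0(v_Th)$ for every group. Each $i\in T$ decodes $\hat u_T$ using $y^i_T=\hat\mu^i(v_Th/\rho^i)$. With $T_0$ denoting its level-$0$ group, agent $i$ outputs

$$
\sum_{T\ni i}\hat u_T+\hat\mu^i\big((1-w_{T_0}/\rho^i)h\big), \tag{3}
$$

where the sum has one term per level.

**Proposition 2.** *Let $1\le K\le\min\{n,1/\delta\}$ and $t\ge K$. With $d\log_2(9K)+50\,\delta nKd$ bits, estimator (3) has MSE $O(1/(Kt))$ for every agent, for any $\gamma\ge0$.*

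Encoding the level-$0$ aggregates directly would cost a factor $\log K$ per group. The hierarchy removes this factor, because the numerous small groups have increments that their members already know accurately.

## 4 Introducing personalized systems: Noise correction

Let $g^i(s)=A(s)x^i_*-b^i(s)$, so that $\mu^ig^i=0$. The error of independent learning is driven by the sampling noise $\hat\mu^ig^i$. Following the control-variate idea of AffPCL, we estimate this noise through a common residual.

Using half of agent 1's samples, the server broadcasts coarse estimates $\tilde x,\tilde\theta$ of $x^1_*,\theta^1_*$. These define a public function $h(s)=A(s)\tilde x-\Phi(s)\tilde\theta$. On the second halves of the datasets, the agents run Section 2 or 3 to obtain estimates $\hat m^i$ of $\mu^ih$. Agent $i$ outputs

$$
\hat x^i\in\operatorname*{argmin}_{\|x\|\le1}\big\|(\hat\mu^iA)x-\hat\mu^ib^i-(\hat\mu^ih-\hat m^i)\big\|. \tag{4}
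$$

**Proposition 3.** *Let $1\le K\le\min\{n,1/\delta\}$ and $t\ge4\max\{n^2,d^2n\lambda^{-2}\}$. With $2d\log_2(9K)+50\,\delta nKd$ bits, estimator (4) satisfies*

$$
\mathbb E\|\hat x^i-x^i_*\|^2\lesssim\lambda^{-2}t^{-1}\max\{K^{-1},\tilde\delta\},\qquad\forall i\in[n],
$$

*where $\tilde\delta=\min\{1,\nu\max\{\delta_{\rm env},\delta_{\rm obj}\}\}$. If $K\delta\le\gamma$, then $2d\log_2(9K)+50d$ bits suffice.*

Taking $\delta=\max\{\delta_{\rm env},n^{-1}\}$ and $K=1/\delta$ recovers the worst-agent rate of AffPCL with $O(nd)$ bits. Objective heterogeneity affects the error but does not enter the message length.

## 5 Introducing arbitrary protocols: A matching lower bound

A nonlinear code might seem able to combine the group messages more efficiently. We show that it gains at most a constant factor.

**Proposition 4.** *Let $\delta\in(0,\frac12]$, $\gamma\in[0,\frac12]$, $d\le B\le nd/200$, and $t\ge(nd/\delta)^2$. Then*

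$$
\mathcal R(B)\gtrsim\frac1t\cdot\frac{\delta}{\delta+\gamma+B/(nd)} .
$$

The proof has three ideas.

**Independent blind spots.** A state lies in each agent's blind spot independently with probability $\delta$. An unknown vector $\beta^i$ controls the difference between the labels inside and outside the $i$-th blind spot. Agent $i$ needs $\beta^i$, but its data are mainly informative about the other agents' vectors.

**A common reference sample.** We realize all datasets as censored copies of one sample of size $t$. The labels hidden from agent $i$ are exactly those most informative about $\beta^i$. An accurate estimate by agent $i$ must therefore carry information that even a holder of the full reference sample lacks. These contributions lie in $n$ orthogonal blocks of the parameter, so they add.

**Conditioning on the message.** The server sees the actual datasets, so its message can depend on their noise. Reverse hypercontractivity lets us construct the common reference sample after conditioning on the message, at a constant-factor cost in information.

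We can now state the main result.

**Theorem 1.** *Let $n\ge2$, $\delta\in(0,\frac12]$, $\gamma\in[0,\frac12]$, and $t\ge16\,(nd/\max\{\delta,n^{-2}\})^2$. For every $B\ge0$,*

$$
\max\{n^{-1},\delta_B,4^{-B/d}\}\ \lesssim\ t\,\mathcal R(B)\ \lesssim\ \max\{n^{-1},\delta_B,2^{-B/(4d)}\}.
$$

The two exponents differ by a constant factor, so the required number of bits is determined up to a constant. Let $B^*(K)=\inf\{B:\mathcal R(B)\le1/(Kt)\}$.

**Corollary 1.** *Under the conditions of Theorem 1, for $C\le K\le c\min\{n,1/\delta\}$,*

$$
B^*(K)\asymp
\begin{cases}
d\log K, & K\le c\gamma/\delta,\\
d\log K+\delta nKd, & K\ge C\gamma/\delta .
\end{cases}
$$

## 6 Discussion

### 6.1 Client-side and server-side correction

Take $\gamma=0$ and $n^{-1}\le\delta\le\delta_0$, with $\delta_0$ a sufficiently small constant. Theorem 1 shows that MSE $O(\delta/t)$ requires $\Omega(nd)$ bits. At $\delta=1/n$, the best possible error has the same order as for identical agents, but its broadcast cost rises from $\Theta(d\log n)$ to $\Theta(nd)$.

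Now take $\delta\le\gamma$. Client-side correction has heterogeneity term $\delta/\gamma$, and no protocol with $B\le\gamma nd$ improves this term by more than a constant. The variance problem that Zhang & Azizan (2025) noticed for one client-side estimator is therefore shared by every protocol with a short broadcast.

### 6.2 Scope

Our upper bounds use density ratios at the agents, while AffPCL needs them only at the server. They also take $\delta$ and $\gamma$ as inputs. The lower bounds remain valid when the agents know less.

The budget counts bits over the whole run, so it does not rule out many short messages. We have not optimized the burn-in or the computational cost of the quantizer. Although the model allows an unlimited uplink, our protocol uploads no raw states. Apart from the pilot estimates, each agent sends $O(1+\delta nK)$ vectors, which the server only averages and encodes.

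## 7 Conclusion and future directions

Affinity determines how much agents can gain from collaboration, and coverage determines how much they must be told to realize that gain. Open problems include (i) the trade-off before the burn-in, (ii) joint uplink and downlink budgets, and (iii) the broadcast cost of a fixed collection of environments.

# Appendix

**Organization of Appendix.** Appendix A collects the tools. Appendix B proves Propositions 1–3. Appendix C proves Proposition 4, Theorem 1, and Corollary 1. Information is measured in nats, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

## A Preliminary Lemmas

**Lemma 1 (Coloring code; cf. Davies et al., 2021).** *For $0<r\le R$, there is an encoding of $u\in\mathbb R^d$ with at most $(9R/r)^d$ values such that a decoder holding any $y\in\mathbb R^d$ obtains $\hat u$ with*

$$
\|\hat u-u\|\le r+3\|u-y\|^2/R .
$$

*Proof.* Take a maximal $r$-separated subset of $\mathbb R^d$. By a volume comparison, a ball of radius $4R$ contains at most $(1+8R/r)^d\le(9R/r)^d$ of its points. Greedily color the set with at most this many colors, so that distinct points within distance $4R$ receive different colors.

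Encode $u$ by the color of a nearest point. The decoder returns the unique point of that color within $2R$ of $y$, or $y$ itself if there is none. If $\|u-y\|\le R$, the error is at most $r$. Otherwise it is at most $2R+\|u-y\|\le3\|u-y\|^2/R$. ∎

**Lemma 2 (Moments).** *Let $j\in\{0,\dots,n\}$. If $\mu^j\|f\|^2\le\epsilon$ and $\|f(s)\|^2\le t\epsilon$ for $\mu^j$-almost every $s$, then $\|(\hat\mu^j-\mu^j)f\|_4^2\le3\epsilon/t$.*

*Proof.* The error is a sum of independent centered vectors. Each has norm at most $a=2\sqrt{\epsilon/t}$, and their second moments sum to at most $v=\epsilon/t$. Expanding the fourth power bounds its expectation by $3v^2+a^2v=7\epsilon^2/t^2$. ∎

**Lemma 3 (Least squares).** *Let $\hat A=\hat\mu^iA$, let $v$ be any random vector, and let $\hat x$ minimize $\|\hat Ax-v\|$ over the unit ball. For $\|x_*\|\le1$,*

$$
\mathbb E\|\hat x-x_*\|^2\lesssim\lambda^{-2}\,\mathbb E\|\hat Ax_*-v\|^2+d^2\lambda^{-4}t^{-2}.
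$$

*The same holds with $\Phi$ in place of $A$.*

*Proof.* Minimality gives $\|\hat A(\hat x-x_*)\|\le2\|\hat Ax_*-v\|$. If $\|\hat A-\bar A^i\|\le\lambda/2$, the smallest singular value of $\hat A$ is at least $\lambda/2$, which gives the first term. Lemma 2 in Frobenius norm, with $\epsilon=d$, and Markov's inequality bound the probability of the complementary event by $144d^2\lambda^{-4}t^{-2}$. On that event the error is at most $2$. ∎

The next lemma combines a standard bound on the score with the decoupling argument of Xu & Raginsky (2017).

**Lemma 4 (Score and information).** *Let $X$ have density proportional to $e^{-F}$ on a Euclidean space, where $F$ is twice continuously differentiable and $\nabla^2F\preceq LI$. For any discrete random variable $U$ and any $f$ with $\|f(U)\|^2\le n$,*

$$
\mathbb E\langle f(U),\nabla F(X)\rangle\le\sqrt{2nL\,I(X;U)} .
$$

*Proof.* We have $F(x-a)\le F(x)-\langle a,\nabla F(x)\rangle+L\|a\|^2/2$. Integrating $e^{-F(x-a)}$ over $x$ gives $\mathbb Ee^{\langle a,\nabla F(X)\rangle}\le e^{L\|a\|^2/2}$. Apply the variational formula for relative entropy to the law of $X$ given $U$, with $a=\xi f(U)$ and $\xi>0$. Averaging gives

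$$
\xi\,\mathbb E\langle f(U),\nabla F(X)\rangle\le I(X;U)+\xi^2nL/2 .
$$

Optimize over $\xi$. ∎

We use the following case of Mossel et al. (2013, Corollary 1.11), with their exponents $q=0$ and $p=1/3$. If $P$ is a law on a finite set and $\mathsf Tf=\frac23f+\frac13Pf$, then every real function $g$ of $t$ coordinates satisfies

$$
\mathbb E_{P^{\otimes t}}\log\mathsf T^{\otimes t}e^g\ \ge\ 3\log\mathbb E_{P^{\otimes t}}e^{g/3}. \tag{5}
$$

**Lemma 5 (Coupling).** *On finite sets, let a kernel $W$ map a law $P_Z$ to a law $P$, with $W(\cdot\mid\zeta)\ge P/3$ for every input $\zeta$. For every $Q\ll P^{\otimes t}$, there is a kernel $V$ mapping $P_Z^{\otimes t}$ to $Q$ such that*

$$
J(V):=\mathbb E_{Z\sim P_Z^{\otimes t}}\,\mathrm{KL}\big(V(\cdot\mid Z)\,\|\,W^{\otimes t}(\cdot\mid Z)\big)\le3\,\mathrm{KL}(Q\,\|\,P^{\otimes t}).
$$

*Proof.* Restrict to the supports of $P_Z$ and $P$, where $W$ is positive. Write $W=\frac23W'+\frac13P$. Then $W'$ is a kernel mapping $P_Z$ to $P$, and $W=W'\mathsf T$ as operators on functions. Jensen's inequality, (5), and the variational formula give

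$$
\mathbb E\log(W^{\otimes t}e^g)(Z)\ge\mathbb E_{P^{\otimes t}}\log\mathsf T^{\otimes t}e^g\ge\mathbb E_Qg-3\,\mathrm{KL}(Q\,\|\,P^{\otimes t}).
$$

The function $J(V)+\mathbb E_Qg-\mathbb E(Vg)(Z)$ is continuous and convex on the compact convex set of kernels, and affine in $g$. By the minimax theorem,

$$
\min_V\sup_g\big\{J(V)+\mathbb E_Qg-\mathbb E(Vg)(Z)\big\}
=\sup_g\big\{\mathbb E_Qg-\mathbb E\log(W^{\otimes t}e^g)(Z)\big\}
\le3\,\mathrm{KL}(Q\,\|\,P^{\otimes t}).
$$

The inner supremum on the left equals $J(V)$ if $V$ has output law $Q$, and is infinite otherwise. ∎

The minimizer is unique by strict convexity, and we use it as a measurable choice of $V$.

## B Analysis of the Protocols

Since $\|\mu^j-\mu^0\|_{\rm TV}\le\delta$,

$$
\mu^0(1-\rho^j)_+=\mu^0(\rho^j-1)_+\le\delta. \tag{6}
$$

By independence, $(\hat\mu^i-\mu^i)f$ has second moment at most $\mu^i\|f\|^2/t$, and $(\hat\mu^0-\mu^0)f$ has second moment at most $\mu^0\|f\|^2/(nt)$. Put $r=(Kt)^{-1/2}$.

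### B.1 Proof of Proposition 1

The quantity $(\rho^i-1)^2/\rho^i$ is at most $(\gamma^{-1}-1)(1-\rho^i)$ where $\rho^i\le1$, and at most $\rho^i-1$ elsewhere. By (6),

$$
\mu^i(1-1/\rho^i)^2\le\delta/\gamma\le1/K .
$$

In particular, $\mu^i(\rho^i)^{-2}\le2$. Both $u$ and $y^i$ have mean $\mu^0h$, so Lemma 2 with $\epsilon=2$ gives $\|u-y^i\|_4^2\le24/t$.

Apply Lemma 1 with radii $(r,Kr)$. It uses $d\log_2(9K)$ bits and gives $\|\hat u-u\|_2\le73r$. The error of (2) is

$$
(\hat u-u)+(\hat\mu^0-\mu^0)h+(\hat\mu^i-\mu^i)\big((1-1/\rho^i)h\big).
$$

Each of the last two terms has $L^2$ norm at most $r$. ∎

### B.2 Proof of Proposition 2

**Mass of the increments.** For a group $T$ at level $\ell$, (6) gives

$$
\mu^0(1-w_T)\le\sum_{j\in T}\mu^0(1-\rho^j)_+\le2^\ell q\delta\le2^\ell/K. \tag{7}
$$

Hence $\mu^0v_T\le\epsilon_T$, where $\epsilon_T=2^{\ell+1}/K$ below the root and $\epsilon_T=1$ at the root.

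For $i\in T$ we have $0\le v_T\le\min\{1,\rho^i\}$. Thus $u_T$ and $y_T^i$ have the same mean. Their integrands have norm at most $1$ and second moment at most $\epsilon_T$. Since $t\epsilon_T\ge1$, Lemma 2 gives $\|u_T-y^i_T\|_4^2\le12\epsilon_T/t$.

**Decoding error.** Apply Lemma 1 with radii $(2^{-\ell}r,4^\ell r)$ at each level $\ell$ below the root, and $(r,Kr)$ at the root. The resulting bounds on $\|\hat u_T-u_T\|_2$ are $73\cdot2^{-\ell}r$ and $37r$, respectively. Their sum over the groups containing an agent is at most $183r$.

**Statistical error.** Since $\sum_{T\ni i}v_T=w_{T_0}$, the remaining error of (3) is

$$
(\hat\mu^0-\mu^0)(w_{T_0}h)+(\hat\mu^i-\mu^i)\big((1-w_{T_0}/\rho^i)h\big).
$$

The first term has $L^2$ norm at most $(nt)^{-1/2}\le r$. The second also has $L^2$ norm at most $r$, because (7) gives

$$
\mu^i(1-w_{T_0}/\rho^i)^2\le\mu^i(1-w_{T_0}/\rho^i)=1-\mu^0w_{T_0}\le1/K .
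$$

**Message length.** A level $\ell$ below the root has $2^\ell q<n$. It therefore contains at most $2n/(2^\ell q)\le4\delta nK2^{-\ell}$ groups. The total number of bits is at most

$$
d\log_2(9K)+4\delta nKd\sum_{\ell\ge0}2^{-\ell}\log_2(9\cdot8^\ell)\le d\log_2(9K)+50\,\delta nKd .\qquad∎
$$

### B.3 Proof of Proposition 3

**Residual affinity.** We adapt the effective-affinity lemma of Zhang & Azizan (2025). For $v=x^i_*-x^1_*$,

$$
\bar A^iv=\bar\Phi^i(\theta^i_*-\theta^1_*)-(\mu^i-\mu^1)g^1,
$$

so $\|\bar A^iv\|\le2\delta_{\rm obj}+4\delta_{\rm env}$. Since $|A|^2\preceq|A|$ and $\|v\|\le2$,

$$
\mu^i\|Av\|^2\le v^T(\mu^i|A|)v\le2\nu\|\bar A^iv\| .
$$

Also $\nu\ge1$, because nuclear norms satisfy $\|\bar A^i\|_*\le\|\mu^i|A|\|_*\le\nu\|\bar A^i\|_*$. Now $g^i-g^1=Av-\Phi(\theta^i_*-\theta^1_*)$ has norm at most $4$. Together these bounds give $\mu^i\|g^i-g^1\|^2\lesssim\tilde\delta$.

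**Pilot.** Apply Lemma 3 to the first half of agent 1's data, with target vector $\hat\mu^1b^1$, once for $A$ and once for $\Phi$. The residuals at the true parameters are $\hat\mu^1g^1$ and $0$. Both estimates have MSE $O(1/K)$, since $t\ge d^2K\lambda^{-2}$.

Round each to a $K^{-1/2}$-net of the unit ball with at most $(3\sqrt K)^d$ points. Broadcasting the results $\tilde x,\tilde\theta$ takes $d\log_2(9K)$ bits. We obtain $\|h\|\le2$ and

$$
\mathbb E\,\mu^i\|g^i-h\|^2\lesssim\tilde\delta+1/K .
$$

**Correction.** Condition on the pilot and apply Proposition 2 to $h/2$ on the second halves. At $x=x^i_*$, the vector inside the norm in (4) equals

$$
(\hat\mu^i-\mu^i)(g^i-h)+(\hat m^i-\mu^ih).
$$

Its second moment is $O((\tilde\delta+1/K)/t)$. Lemma 3 proves the claim, as $d^2\lambda^{-4}t^{-2}\le\lambda^{-2}/(Kt)$.

Finally, suppose $K\delta\le\gamma$. If $\delta nK\le1$, the protocol above already meets the smaller budget. Otherwise $\gamma>1/n$, so $\lfloor t/2\rfloor\ge\gamma^{-2}$ and Proposition 1 can replace Proposition 2. ∎

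## C Analysis of the Lower Bound

In every hard instance, a state contains a uniform coordinate $k\in[d]$ and a label $y\in\{\pm1\}$ whose conditional mean lies in $[-\frac12,\frac12]$. Set

$$
Y(s)=ye_k,\qquad A(s)=I,\qquad\Phi(s)=\tfrac12\big(I+Y(s)e_1^T\big),\qquad\theta^i_*=e_1 .
$$

Since $\|\mu^iY\|\le\frac12$, the assumptions hold with $\lambda=\frac14$ and $\delta_{\rm obj}=0$. The solutions are $x^i_*=\frac12(e_1+\mu^iY)$.

We bound Bayes risks over families with a fixed public part. We may therefore fix the shared randomness and consider deterministic protocols.

### C.1 Proof of Proposition 4

**Step 1: The instance.** Let $\omega\in\{0,1\}^n$ have law $\pi=\mathrm{Bernoulli}(\delta)^{\otimes n}$. The event $\{\omega_i=1\}$ is agent $i$'s blind spot. Define

$$
a_i(\omega)=1-(1-\gamma)\omega_i,\qquad z=1-(1-\gamma)\delta,\qquad\pi^i=a_i\pi/z,\qquad\phi_i(\omega)=\delta-\omega_i .
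$$

For $\beta=(\beta^1,\dots,\beta^n)\in\mathbb R^{nd}$, let $\eta(\omega,k)=\sum_j\phi_j(\omega)\beta^j_k$ and

$$
\mu^i_\beta(\omega,k,y)=\frac{\pi^i(\omega)}{2d}\Big(1+\frac z2\,y\tanh\eta(\omega,k)\Big).
$$

The ratios $\rho^i=a_i/(\frac1n\sum_ja_j)$ are at least $\gamma$ and do not depend on $\beta$. Put $\alpha=\delta(1-\delta)(1-\gamma)\ge\delta/4$. Distinct environments are at total variation distance $\alpha/z\le\delta$, so every $\beta$ gives an admissible system.

Take the prior $\beta\sim N(0,\sigma^2I_{nd})$, where

$$
\kappa=\frac B{nd},\qquad u=16(\delta+\gamma)+400\kappa,\qquad\sigma^2=\frac d{u\delta t}.
$$

**Step 2: Agent $i$ must estimate $\beta^i$.** We have $\pi(a_i\phi_j)=\alpha\mathbf 1\{i=j\}$. Therefore

$$
\mu^i_\beta Y=\frac\alpha{2d}(\beta^i+\Delta^i),\qquad
\Delta^i_k=\alpha^{-1}\pi\big(a_i\,(\tanh\eta(\cdot,k)-\eta(\cdot,k))\big).
$$

Use $|\tanh\eta-\eta|\le|\eta|^3/3$, the Gaussian sixth moment, and $\pi\|\phi\|^6\le n^2\pi\|\phi\|^2\le n^3\delta$. These give

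$$
\mathbb E\|\Delta^i\|^2\le\frac{27d\sigma^6n^3}{\delta}=d\sigma^2\cdot\frac{27d^2n^3}{u^2\delta^3t^2}\le\frac{d\sigma^2}{256}.
$$

The last step uses $u^2\ge4\cdot16\delta\cdot400/n$ and $t\ge(nd/\delta)^2$.

Given a protocol, set $\hat\beta^i=\frac{2d}\alpha(2\hat x^i-e_1)$. Then $\hat\beta^i-\beta^i=\frac{4d}\alpha(\hat x^i-x^i_*)+\Delta^i$. We will show that

$$
\frac1n\sum_i\mathbb E\|\hat\beta^i-\beta^i\|^2>\frac{d\sigma^2}{64}. \tag{8}
$$

By the triangle inequality in $L^2$, (8) implies that the average MSE of the $\hat x^i$ is at least

$$
\Big(\frac\alpha{4d}\cdot\frac{\sqrt d\,\sigma}{16}\Big)^2\ge\frac\delta{2^{16}ut},
$$

which proves the proposition. Suppose from now on that (8) fails.

**Step 3: A common reference sample.** Given $\beta$, let $G$ consist of $t$ independent tuples $(\omega_\tau,k_\tau,y_\tau,c^1_\tau,\dots,c^n_\tau)$. The triple $(\omega,k,y)$ has law $\frac{\pi(\omega)}{2d}(1+y\tanh\eta(\omega,k))$. Given the triple, the $c^i$ are independent $\mathrm{Bernoulli}(a_i(\omega))$ variables.

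Agent $i$'s view is $Z^i_\tau=(\omega_\tau,k_\tau,y_\tau)$ if $c^i_\tau=1$, and a blank symbol otherwise. Define a kernel $W^i$ as follows. It keeps a nonblank view with probability $\frac12$. In all other cases it draws a fresh state from $\mu^i_0$, the environment with $\beta=0$. Its output law is

$$
\frac z2\cdot\frac{\pi^i(\omega)}{2d}(1+y\tanh\eta)+\Big(1-\frac z2\Big)\frac{\pi^i(\omega)}{2d}=\mu^i_\beta(\omega,k,y).
$$

The kernel does not depend on $\beta$, and $W^i(\cdot\mid\zeta)\ge\frac12\mu^i_0\ge\frac13\mu^i_\beta$.

Let $Q^i_{\beta,M}$ be the conditional law of $D^i$ given $(\beta,M)$ under the protocol. Let $V^i_{\beta,M}$ be the kernel that Lemma 5 provides for $W^i$ and this law. Consider the following auxiliary experiment.

1. Draw $(\beta,M)$ from their joint law under the protocol.
2. Draw $G$ given $\beta$, conditionally independently of $M$.
3. Independently for each $i$, draw $\tilde D^i$ from $V^i_{\beta,M}(\cdot\mid Z^i)$.

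For each $i$, the triple $(\beta,M,\tilde D^i)$ has the same law as $(\beta,M,D^i)$. We may thus compute $\hat\beta^i$ from $(M,\tilde D^i)$ without changing any agent's risk. We work in this experiment below.

**Step 4: The information budget.** Let $U=(M,\tilde D^1,\dots,\tilde D^n)$. Compare its law given $(\beta,G)$ with the law in which $M$ is uniform and the $\tilde D^i$ are drawn independently from $(W^i)^{\otimes t}(\cdot\mid Z^i)$. The latter depends only on $G$, so the expected relative entropy between the two bounds $I(\beta;U\mid G)$. The chain rule and Lemma 5 give

$$
I(\beta;U\mid G)\le B\ln2+3\sum_iI(M;D^i\mid\beta)\le4B\ln2\le3B. \tag{9}
$$

The sum is evaluated under the original protocol. There the $D^i$ are independent given $\beta$, so it is at most $I(M;D^1,\dots,D^n\mid\beta)\le B\ln2$.

**Step 5: The posterior score.** Put $\psi_\tau=\phi(\omega_\tau)\otimes e_{k_\tau}$ and $\eta_\tau=\langle\psi_\tau,\beta\rangle$. The posterior of $\beta$ given $G$ is proportional to $e^{-F}$, where

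$$
F(\beta)=\frac{\|\beta\|^2}{2\sigma^2}+\sum_\tau(\log\cosh\eta_\tau-y_\tau\eta_\tau).
$$

Its Hessian is at most $LI$, where $L=\sigma^{-2}+\|H\|$ and $H=\sum_\tau\psi_\tau\psi_\tau^T$.

We have $\mathbb EH=t\delta(1-\delta)I/d$ and $\mathbb E\|H-\mathbb EH\|_F^2\le tn^2\le(t\delta/d)^2$. Hence

$$
\mathbb EL\le\sigma^{-2}+2t\delta/d=\sigma^{-2}(1+2/u).
$$

Let $f^i=\hat\beta^i/\|\hat\beta^i\|$, with $f^i=0$ if $\hat\beta^i=0$. The vector $f=(f^1,\dots,f^n)$ is a function of $U$, and $\|f\|^2\le n$. Apply Lemma 4 conditionally on $G$, then Cauchy–Schwarz and (9):

$$
\mathbb E\langle f,\nabla F(\beta)\rangle\le\sigma^{-1}\sqrt{6nB(1+2/u)}. \tag{10}
$$

**Step 6: Accurate agents correlate with the score.** The $i$-th block of $\nabla F(\beta)$ is $\sigma^{-2}\beta^i-S^i_0-S^i_1$, where

$$
S^i_c=\sum_{\tau:\,c^i_\tau=c}\phi_i(\omega_\tau)(y_\tau-\tanh\eta_\tau)e_{k_\tau},\qquad c\in\{0,1\}.
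$$

We treat the three terms in turn.

*The prior term.* We have $\langle f^i,\beta^i\rangle\ge\|\beta^i\|-2\|\hat\beta^i-\beta^i\|$. Also $\mathbb E\|\beta^i\|\ge d^{-1/2}\sum_k\mathbb E|\beta^i_k|\ge\frac34\sqrt d\,\sigma$. Since (8) fails,

$$
\sum_i\mathbb E\langle f^i,\sigma^{-2}\beta^i\rangle\ge\frac{n\sqrt d}{2\sigma}.
$$

*The hidden labels.* Condition on $\beta$, $M$, and all entries of $G$ except the labels. The labels are then independent with means $\tanh\eta_\tau$. The vector $f^i$ depends on them only through $Z^i$, which omits every label in $S^i_0$. Therefore $\mathbb E\langle f^i,S^i_0\rangle=0$.

*The visible labels.* The summands of $S^i_1$ are conditionally independent and centered, so

$$
\mathbb E\|S^i_1\|^2\le t\,\pi(a_i\phi_i^2)\le t\delta(\delta+\gamma)\le\frac{t\delta u}{16}=\frac d{16\sigma^2}.
$$

Thus $|\mathbb E\langle f^i,S^i_1\rangle|\le\sqrt d/(4\sigma)$.

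Summing the three terms gives $\mathbb E\langle f,\nabla F(\beta)\rangle\ge n\sqrt d/(4\sigma)$. Together with (10), this yields

$$
1\le96\kappa\Big(1+\frac2u\Big)\le\frac{96}{200}+\frac{192}{400}<1 .
$$

This contradiction proves (8). ∎

### C.2 The remaining terms

The other lower bounds follow from a standard entropy calculation.

**Lemma 6.** *Under the conditions of Theorem 1, $t\,\mathcal R(B)\gtrsim\max\{n^{-1},\delta,4^{-B/d}\}$.*

*Proof.* Let $N\ge d$, and let $\beta$ be uniform on $[-a,a]^d$ with $a^2=d/(4N)$. Suppose an estimator sees $B'$ arbitrary bits, together with data that depend on $\beta$ only through an expected number $N$ of labels with means $\beta_k$.

Each such label has relative entropy at most $a^2$ from a fair sign. The information about $\beta$ is therefore $I\le d/4+B'\ln2$. The Gaussian maximum-entropy bound gives

$$
\mathbb E\|\hat\beta-\beta\|^2\gtrsim d(2a)^2e^{-2I/d}\gtrsim\frac{d^2}N\,4^{-B'/d}. \tag{11}
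$$

First take identical environments with label means $\beta_k$, so that $\mu^iY=\beta/d$. Applying (11) to one agent's data and the message, with $(N,B')=(t,B)$, gives the term $4^{-B/d}$. Applying it to all data, with $(N,B')=(nt,0)$, gives the term $n^{-1}$.

For the term $\delta$, we may assume $\delta\ge1/n$. Add a region $j\in\{0,\dots,n\}$ to the state. Agent $i$ visits region $0$ with probability $1-\delta$, and region $j\ge1$ with probability $\frac\delta2(n^{-1}+\mathbf 1\{j=i\})$. Then $\rho^i\ge\frac12$ and $\delta_{\rm env}\le\delta$.

Labels are fair in region $0$. In region $j\ge1$ they have means $\beta^j_k$, where the $\beta^j$ are independent with the prior above for $N=\delta t$. Reveal all $\beta^j$ with $j\ne i$. The pooled data contain $\delta t$ labels from region $i$ on average, and the coefficient of $\beta^i$ in $\mu^iY$ is at least $\delta/(2d)$. By (11) with $B'=0$, each agent has MSE $\Omega(\delta/t)$. ∎

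### C.3 Proof of Theorem 1

**Lower bound.** By Lemma 6, only the term $\delta_B$ remains. That lemma already covers it in three cases.

- If $B<d$, then $\delta_B\le1\le4\cdot4^{-B/d}$.
- If $B>nd/200$, then $\delta_B\le200\delta$.
- If $B\ge d$ and $\delta<n^{-2}$, then $\delta_B\le\delta n\le n^{-1}$.

In every other case, Proposition 4 applies and gives $t\,\mathcal R(B)\gtrsim\delta_B$.

**Upper bound.** In the class of Definition 2 we have $\nu\le4$, so $\tilde\delta\le4\delta$. The assumption on $t$ implies the one in Proposition 3. Set

$$
K=\min\Big\{n,\ \frac1\delta,\ \frac{2^{B/(4d)}}9,\ \frac1\delta\max\Big\{\gamma,\frac B{100nd}\Big\}\Big\}.
$$

Suppose $B\ge100d$ and $K\ge1$. Then $2d\log_2(9K)\le B/2$. Moreover, either $K\delta\le\gamma$ and $50d\le B/2$, or $50\,\delta nKd\le B/2$. Proposition 3 therefore fits the budget and gives MSE $O(1/(Kt))$.

Otherwise $K=O(1)$, and independent learning has MSE $O(1/t)$ by Lemma 3. In both cases,

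$$
t\,\mathcal R(B)\lesssim\min\{1,1/K\}\lesssim\max\{n^{-1},\delta_B,2^{-B/(4d)}\}.\qquad∎
$$

### C.4 Proof of Corollary 1

For the upper bounds, apply Proposition 3 with a sufficiently large constant multiple of $K$.

For the lower bounds, suppose $\mathcal R(B)\le1/(Kt)$. Theorem 1 gives $4^{B/d}\gtrsim K$, so $B\gtrsim d\log K$ once $K\ge C$. It also gives $\delta+\gamma+B/(nd)\gtrsim\delta K$. If $K\ge C\max\{1,\gamma/\delta\}$, the first two terms can be absorbed into the right side, leaving $B\gtrsim\delta nKd$. ∎
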